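# Smallest eigenvalues of sparse matrices: Quantum lower bounds from hyperbolic surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum SDP-solver of van Apeldoorn, Gilyén, Gribling and de Wolf [vAGGdW20] rests on subroutines for smallest eigenvalues and Gibbs states of sparse matrices. With current Hamiltonian simulation, their method estimates the smallest eigenvalue of an $s$-sparse Hermitian $n\times n$ matrix of norm at most 1, to error $\varepsilon$, using $\widetilde O(\sqrt{ns}/\varepsilon)$ queries. We prove a nearly matching lower bound. For every $\delta\in(0,1)$ there is an $\varepsilon_\delta>0$ such that $\sqrt{ns}/\varepsilon^{1-\delta}$ queries are necessary whenever $3\le s\le n$ and $n^{-1/2}\le\varepsilon\le\varepsilon_\delta$. In particular, at error $n^{-1/2}$, a 3-sparse matrix requires $n^{1-o(1)}$ queries.

In this range the bound is nearly tight in $n$, $s$ and $Rr/\varepsilon$ simultaneously for SDPs whose only constraint is the trace bound. It also shows that Gibbs sampling needs a cost nearly linear in the inverse temperature, for inverse temperatures between $C_\delta\log n$ and $\sqrt n$. Our hard matrices come from holomorphic sections on covers of a hyperbolic surface, and we analyze them with a version of the polynomial method for inputs masked by correlated Gaussian noise.

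## 1 Introduction

### 1.1 The smallest eigenvalue as a semidefinite program

The simplest semidefinite program (SDP) has a single constraint:
$$
\max\ \mathrm{Tr}(CX)\quad\text{s.t.}\quad \mathrm{Tr}(X)\le 1,\quad X\succeq 0. \tag{1}
$$
Here $C$ is a Hermitian $n\times n$ matrix with $\|C\|\le1$. For $C=-H$ the optimum is $\max\{0,-\lambda_{\min}(H)\}$, so solving (1) amounts to estimating a ground-state energy. Quantum SDP-solvers [BS17, vAGGdW20, vAG19] have costs that depend on the dimension $n$, the number $m$ of constraints, the row sparsity $s$, and the ratio $Rr/\varepsilon$. In this ratio $R$ and $r$ bound the sizes of optimal primal and dual solutions, and $\varepsilon$ is the additive error. For (1) we have $m=R=r=1$.

### 1.2 Quantum algorithms

Building on Poulin and Wocjan [PW09], van Apeldoorn et al. [vAGGdW20, Lemma 50] estimate $\lambda_{\min}(H)$ by combining phase estimation with generalized minimum-finding. This costs $\widetilde O(s\sqrt n/\varepsilon)$ queries. Later work on Hamiltonian simulation [Low19, LW26] reduces the factor $s$ to $\sqrt s$, which gives
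$$
\widetilde O(\sqrt{ns}/\varepsilon). \tag{2}
$$
For diagonal $H$, the case of linear programming, $O(\sqrt n)$ queries suffice at every precision [DH96].

The same contrast appears for the Gibbs state $\rho=e^{-KH}/\mathrm{Tr}(e^{-KH})$, where $K\ge1$. Expectation values in $\rho$ can be estimated to constant error with $\widetilde O(Ks\sqrt n)$ queries in general, and with $O(\sqrt n)$ queries in the diagonal case [vAGGdW20, Section 2.2]. The extra factors $1/\varepsilon$ and $K$ are one reason why that paper's solver is slower for SDPs than for LPs. We ask whether they are needed.

### 1.3 Earlier lower bounds

The conclusion of [vAGGdW20] asks for lower bounds that are tight in all parameters at once. Its own bound is $\Omega(\sqrt n)$ when $m=1$. For constant $\varepsilon$, a reduction from search gives $\Omega(\sqrt{ns})$; see [CGdW24, Proposition 4.10].

If $H$ is accessible only through the unitary $e^{iH}$, then $\Omega(\sqrt n/\varepsilon)$ queries are necessary [MdW23]; see [vAG19, SdW26] for related bounds with unitary access. Such arguments hide a shift of size $\varepsilon$ in one of $n$ places. They do not apply to sparse access, where one query reveals an entry exactly.

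The closest earlier work is by Patel [Pat26]. Given sparse access and a guiding state of overlap $\gamma$ with the ground space, he shows that $\Theta(\sqrt s/(\gamma\varepsilon))$ queries are necessary and sufficient. The dimension is not a parameter of that bound: it is chosen as a function of the other parameters.

Controlling the dimension is the main difficulty. Suppose $s$ is bounded and we hide the shift in a gadget that takes $1/\varepsilon$ queries to evaluate. The gadget must occupy $\Omega(1/\varepsilon)$ coordinates, so only $O(\varepsilon n)$ disjoint gadgets fit, and searching them costs $O(\sqrt{n/\varepsilon})$. We know of no earlier lower bound that goes beyond this for bounded $s$.

### 1.4 Our results

#### 1.4.1 A lower bound in dimension, sparsity and precision

We prove that estimating $\lambda_{\min}(H)$ takes at least
$$
\sqrt{ns}/\varepsilon^{1-\delta}
$$
queries, for every fixed $\delta>0$, all $3\le s\le n$, and all sufficiently small $\varepsilon\ge n^{-1/2}$. In this range (2) is therefore optimal up to logarithms and a factor $\varepsilon^{-o(1)}$. The same bound holds for the SDP (1). For $C_\delta\log n\le K\le\sqrt n$ we obtain the bound $\Omega(\sqrt{ns}\,(K/\log n)^{1-\delta})$ for Gibbs sampling.

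For $\varepsilon<n^{-1/2}$, monotonicity gives the lower bound $\sqrt s\,n^{1-o(1)}$, while $O(ns)$ queries read the whole input. For bounded $s\ge3$ we thus determine the complexity, up to the same lower-order factors, at every sufficiently small $\varepsilon$. For large $s$ and $\varepsilon<n^{-1/2}$ a gap of up to about $\sqrt s$ remains.

The idea is to let about $n$ gadgets share the same coordinates. We construct a random sparse matrix with large entries whose bilinear form nearly vanishes on a known subspace of large dimension. A small signal added in any of about $n$ places changes the form on that subspace, but the large entries mask it. The subspace consists of holomorphic sections of a line bundle, and the mask is the form
$$
(f,f')\mapsto G\big(\bar\partial(ff')\big),
$$
where $G$ is white noise. This form is local, and it vanishes on the subspace because products of holomorphic sections are holomorphic. The same fact underlies multiplicative secret sharing from algebraic curves [CC06]. We need a quantitative property in addition: no test section of small support should come close to cancelling the noise. We prove this on well-expanding hyperbolic surfaces, when the degree of the bundle is just above the genus minus one.

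#### 1.4.2 Tools that may be useful elsewhere

**A polynomial method for Gaussian masks.** Suppose every small set of input coordinates carries little information about a hidden shift. Appendix A shows that a quantum algorithm's acceptance probability is then close to a polynomial in the shift whose degree can be far below the number of queries.

**Gaining $\sqrt s$ in the same dimension.** Hiding matrix entries inside search problems is a known source of $\sqrt s$ factors [Low19, Pat26]. Appendix B does this for an arbitrary diagonal sign oracle, while preserving unitarity and only doubling the dimension.

**Organization.** Section 2 proves the lower bound and its consequences. Section 3 shows that two simpler approaches cannot give it. Appendices A and B contain the tools above, and Appendix C proves a spectral gap used in Section 2.

## 2 The lower bound

Sections 2.1 and 2.2 develop the geometry. Section 2.3 uses it to construct a hard circuit, and Section 2.4 converts circuits into sparse matrices. Section 2.5 combines these steps to prove the following.

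**Theorem 1.** *For every $\delta\in(0,1)$ there is an $\varepsilon_\delta>0$ with the following property. Let $3\le s\le n$ and $n^{-1/2}\le\varepsilon\le\varepsilon_\delta$. There are a number $E\in[-\frac12,-\frac14]$ and a family of $s$-sparse Hermitian $n\times n$ matrices $H$ with $\|H\|\le1$, each satisfying*
$$
\lambda_{\min}(H)\ge E+2\varepsilon\qquad\text{or}\qquad\lambda_{\min}(H)\le E-2\varepsilon,
$$
*such that deciding which case holds takes at least $\sqrt{ns}/\varepsilon^{1-\delta}$ quantum queries. All matrices in the family have the same non-zero positions and a zero last row.*

**Notation/Assumptions.** Put $\kappa=\delta/20$ and $p=(1-\kappa)/(1-\kappa/2)<1$. Fix an integer $g\ge2$ so large that
$$
\alpha:=\frac{g}{g-1}<\frac1p.
$$
The construction has a size parameter $\nu$, which we assume is sufficiently large. Constants may depend on $\delta$, but never on $\nu$, $n$ or $s$. The symbol $o(1)$ refers to $\nu\to\infty$. We write $\|h\|_q=(\int|h|^q)^{1/q}$ for all $q>0$, and $D_y=\mathrm{diag}(y)$.

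**Input oracles.** We use the sparse-access model of [vAGGdW20]. One oracle gives the positions of the non-zero entries, and another gives their values. Our entries have $O(\log n)$ bits. Since the positions are fixed, only value queries reveal anything.

**Computational model.** We count only queries and require success probability $2/3$. Write $Q(f)$ for the query complexity of a partial function $f$ with Boolean output. It equals the general adversary bound up to absolute constants [HLŠ07, LMRSS11]. We also use $Q(\mathrm{OR}_k\circ f)=\Omega(\sqrt k\,Q(f))$, which holds for partial $f$ by adversary composition [HLŠ07, Kim13].

### 2.1 Holomorphic sections on covers of a surface

Let $X_0=\Gamma\backslash\mathbb D$ be a closed hyperbolic surface of genus $g$ and curvature $-1$, where $\mathbb D$ is the unit disc. Fix a compact convex fundamental polygon $F$.

Every holomorphic line bundle on $X_0$ has a Hermitian metric of constant curvature, and we always use such a metric. If the degree is $\beta(g-1)$, the lift of the bundle to $\mathbb D$ has a non-vanishing holomorphic section $e$ with
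$$
|e(z)|^2=(1-|z|^2)^\beta.
$$
This holds whichever point we place at the origin. We call $\beta$ the *weight*. The canonical bundle $\mathcal K$ has weight 2. Fix a bundle $\mathcal L$ of degree $g$. It has weight $\alpha$, and $\mathcal L^2$ has weight $2\alpha$.

We choose covers of $X_0$ using the following theorem.

**Theorem 2** (Magee, Puder and van Handel [MPvH25]). *Let $\phi_\nu$ be uniformly random in $\mathrm{Hom}(\Gamma,S_\nu)$, and let $\rho_\nu$ be its permutation representation on the vectors in $\mathbb C^\nu$ with sum zero. For every $x\in\mathbb C[\Gamma]$, we have $\|\rho_\nu(x)\|\to\|\lambda(x)\|$ in probability, where $\lambda$ is the regular representation.*

By a diagonal argument, fix one sequence $(\phi_\nu)$ for which convergence holds for all $x$. Let $X\to X_0$ be the cover of degree $\nu$ defined by $\phi_\nu$. It is tiled by copies $F_1,\dots,F_\nu$ of $F$, called *cells*. We pull all bundles back to $X$, so that $L^2(X)=L^2(F)\otimes\mathbb C^\nu$. Sections that are constant in the second factor are called *old*, and sections orthogonal to them are called *new*.

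An operator $W$ is *local* if it is given by a bounded $\Gamma$-invariant kernel on $\mathbb D$ that vanishes beyond a fixed distance. On $X$ it acts as a finite sum $\sum_\gamma W_\gamma\otimes\phi_\nu(\gamma)$, with Hilbert–Schmidt operators $W_\gamma$ that do not depend on $\nu$. The next lemma is standard; this use of strong convergence follows Hide and Magee [HM23].

**Lemma 3.** *For local $W$, we have $\limsup_\nu\|W|_{\rm new}\|\le\|W\|_{L^2(\mathbb D)}$.*

*Proof.* On $\mathbb D$ the operator is $\sum_\gamma W_\gamma\otimes\lambda(\gamma)$. The sequence $(\rho_\nu)$ defines a $*$-homomorphism from $C_r^*(\Gamma)$ to the algebra of bounded matrix sequences modulo null sequences. Every $*$-homomorphism is completely contractive. This proves the claim when the $W_\gamma$ are finite matrices, and the general case follows by norm approximation. ∎

Let $P$ be the orthogonal projector onto the holomorphic sections in $L^2(X,\mathcal L)$. Appendix C proves the following.

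**Lemma 4.** *There is a self-adjoint local operator $A$, with a smooth kernel independent of $\nu$, such that on $X$ we have $\|A\|\le1$, $AP=P$ and $\|A-P\|\le1/3$.*

Because the kernel is fixed, smooth and of finite range,
$$
\|Af\|_\infty+\|\nabla Af\|_\infty+\|\bar\partial Af\|_2=O(\|f\|_2). \tag{3}
$$

**Lemma 5.** *There are a constant $c>0$ and a set $\mathcal J\subseteq[\nu]$ of size $\Omega(\nu)$ such that, for each $j\in\mathcal J$, some holomorphic section $f_j$ of $\mathcal L$ satisfies $\|f_j\|_2=1$ and $\int_{F_j}|f_j|^2\ge c$.*

*Proof.* Let $b(x)$ be the maximum of $|f(x)|^2$ over holomorphic $f$ with $\|f\|_2=1$. It equals the sum of $|f(x)|^2$ over an orthonormal basis of holomorphic sections. Riemann–Roch therefore gives
$$
\int_X b=\mathrm{rank}\,P\ge\nu g-\nu(g-1)=\nu.
$$
Holomorphic sections satisfy $f=Af$, so $b=O(1)$ by (3). Hence $\Omega(\nu)$ cells contain a point with $b(x)\ge1/(2\,\mathrm{area}(F))$. Let $f_j$ attain the maximum at such a point. By (3), $|f_j|$ is $O(1)$-Lipschitz, so it is bounded below on a part of $F_j$ of constant area. ∎

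### 2.2 Sections with small support are far from holomorphic

The next inequality is the reason the mask cannot be cancelled.

**Lemma 6.** *There is a constant $c_0>0$ such that every smooth section $h$ of $\mathcal L^2$ supported on at most $c_0\nu$ cells satisfies*
$$
\|h\|_1=O\big(\sqrt\nu\,\|\bar\partial h\|_2^{1-\kappa}\,\|h\|_2^{\kappa}\big).
$$

*Proof.* Let $\mathrm{Av}_r$ be the local operator that averages a function over balls of radius $r\ge2$ in $\mathbb D$. We first bound its norm.

In the upper half-plane, the ball of radius $r$ about $i$ has area at least $e^r$. It is contained in the region $e^{-r}\le y\le e^r$, $|x|\le\sqrt{ye^r}$. The integral of $y^{1/2}$ over the ball, with respect to $dx\,dy/y^2$, is thus at most $4re^{r/2}$. Schur's test with the function $y^{1/2}$ gives $\|\mathrm{Av}_r\|_{L^2(\mathbb D)}\le4re^{-r/2}$.

If $u$ is supported on at most $c_0\nu$ cells, its old component has norm at most $\sqrt{c_0}\|u\|_2$, by Cauchy–Schwarz. Lemma 3 then yields
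$$
\|\mathrm{Av}_ru\|_2\le(5re^{-r/2}+\sqrt{c_0})\|u\|_2.
$$
Put $q=p/2$. Since $q\alpha<1/2$, we can fix $r$ large and then $c_0$ small so that
$$
e^{q\alpha r}(5re^{-r/2}+\sqrt{c_0})\le\tfrac12. \tag{4}
$$

Now fix $x\in X$, lift it to $0\in\mathbb D$, and write $h=\tilde he$. Then $|h|=|\tilde h|(1-|z|^2)^\alpha$. On the ball $\mathcal B$ of radius $r$ about $0$ we have $1-|z|^2\ge e^{-r}$, so $|\tilde h|\le e^{\alpha r}|h|$ there.

The Cauchy–Pompeiu formula gives $\tilde h=h_0+h_1$ on $\mathcal B$, where $h_0$ is holomorphic and
$$
h_1(z)=\frac1\pi\int_{\mathcal B}\frac{\partial_{\bar w}\tilde h(w)}{z-w}\,d^2w.
$$
Both $|h_1(0)|$ and the average of $|h_1|$ over $\mathcal B$ are $O(\mathcal E(x))$, where
$$
\mathcal E(x):=\int_{\mathcal B}\frac{|\bar\partial h(w)|}{\mathrm{dist}(0,w)}\,d\mathrm{area}(w).
$$
The function $|h_0|^q$ is subharmonic, so its value at $0$ is at most its average over $\mathcal B$. Since $t\mapsto t^q$ is subadditive and concave,
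$$
|\tilde h(0)|^q\le\operatorname{avg}_{\mathcal B}|\tilde h|^q+\big(\operatorname{avg}_{\mathcal B}|h_1|\big)^q+|h_1(0)|^q.
$$
Thus $u=|h|^q$ satisfies, at every point of $X$,
$$
u\le e^{q\alpha r}\mathrm{Av}_ru+O(\mathcal E^q).
$$
Take $L^2$ norms and use (4) to absorb the first term. This gives $\|h\|_p=O(\|\mathcal E\|_p)$.

The symmetric kernel defining $\mathcal E$ has bounded row integrals, so $\|\mathcal E\|_2=O(\|\bar\partial h\|_2)$. As $X$ has area $O(\nu)$, Hölder's inequality gives
$$
\|h\|_p=O\big(\nu^{1/p-1/2}\|\bar\partial h\|_2\big).
$$
Finally, $(1-\kappa)/p+\kappa/2=1$. Hence $\|h\|_1\le\|h\|_p^{1-\kappa}\|h\|_2^\kappa$ and $(1-\kappa)(1/p-1/2)=1/2$, which proves the lemma. ∎

### 2.3 A hard circuit with one query

A *gate* is a unitary with at most two non-zero entries in each row and column. One-qubit gates, permutations, and their controlled versions are gates. A circuit *encodes* $M$ if $M$ is its block on the subspace where all ancillas are zero.

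**Proposition 7.** *There are a power of two $N\ge\nu$, a number $\theta\ge\nu^{-1/2-5\kappa}$, and circuits $U(y)$ for $y\in\{\pm1\}^N$, with the following properties.*

1. *$U(y)$ acts on a space of dimension $\nu^{1+o(1)}$ and has $\nu^{o(1)}$ gates. One gate is $I\otimes D_y$, and the others do not depend on $y$.*
2. *$U(y)$ encodes an $N\times N$ matrix $M(y)$ with $\|M(y)\|\le1/10$.*
3. *Deciding whether $\|M(y)\|\le\theta$ or $\|M(y)\|\ge2\theta$ takes $\Omega(\nu/\log\nu)$ queries to $y$.*

*Proof.* **Discretization.** Write $A=\sum_\gamma A_\gamma\otimes\phi_\nu(\gamma)$. Let $Q_0$ project $L^2(F,\mathcal L)$ onto the multiples of $e$ by polynomials in $z,\bar z$ of degree at most $k$. The finitely many kernels of the $A_\gamma$ are restrictions of smooth functions. By Jackson's theorem, $\|A_\gamma(I-Q_0)\|$ decays faster than every power of $k$. We can therefore choose $Q_0$ of rank $d=\nu^{o(1)}$ such that $Q_1=Q_0\otimes I$ satisfies $\|A(I-Q_1)\|\le\nu^{-10}$.

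Put $\tilde A=Q_1AQ_1$. Then $\|\tilde A-A\|\le2\nu^{-10}$, so by Lemma 4 its spectrum lies in $[-0.4,0.4]\cup[0.9,1]$. Let $\tilde P$ be its spectral projector for $[0.9,1]$. The contour formula for spectral projectors gives
$$
\|\tilde P-P\|=O(\nu^{-10}). \tag{5}
$$

Choose an orthonormal basis $e_1,\dots,e_{\nu d}$ of the range of $Q_1$, with each vector supported in one cell. We regard $\tilde A$ and $\tilde P$ as matrices in this basis. The matrix $\tilde A$ is $O(d)$-sparse. The sections $b_i=Ae_i$ are smooth and are supported on $O(1)$ cells each. For every $i$ there are $O(d)$ indices $i'$ with $b_ib_{i'}\ne0$.

**The random matrix.** Set $\sigma=\nu^{-3}$ and $\tau=\nu^{-1/2-4\kappa}$. Let $G_1,G_2$ be independent complex white noises. This means that they are complex-linear random functionals, and $\mathrm{Re}\,G_a(h)$ is a centered Gaussian of variance $\|h\|_2^2$. We use them only on finite-dimensional spaces.

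For $j\in\mathcal J$ and a section $h$ of $\mathcal L^2$, define
$$
\ell_j(h)=\int_{F_j}\frac{h\,\overline{f_j^{\,2}}}{|f_j|^2},
$$
using the Hermitian metric, with the integrand set to zero where $f_j=0$. Then $\sum_j|\ell_j(h)|\le\|h\|_1$ and $\ell_j(f_j^2)\ge c$. For $w\in\mathbb R^{\mathcal J}$ put
$$
\ell^w(h)=G_1(\bar\partial h)+\sigma G_2(h)+\tau\sum_{j\in\mathcal J}w_j\ell_j(h),\qquad B^w_{ii'}=\ell^w(b_ib_{i'}).
$$
The matrix $B^w$ has a fixed $O(d)$-sparse pattern, and $u^TB^wv=\ell^w(Au\cdot Av)$.

The entries of $\tilde P^TB^0\tilde P$ are $\ell^0(\varphi_i\varphi_{i'})$, where $\varphi_i=A\tilde Pe_i$. Since $\bar\partial AP=0$, equations (3) and (5) give
$$
\|\varphi_i\|_2\le1,\qquad\|\varphi_i\|_\infty=O(1),\qquad\|\bar\partial\varphi_i\|_2=O(\nu^{-10}).
$$
By the Leibniz rule, every entry has second moment $O(\nu^{-6})$. The expected squared Frobenius norm is therefore at most $\nu^{-4+o(1)}$. By Markov's inequality, with probability $1-o(1)$,
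$$
\|\tilde P^TB^0\tilde P\|\le\nu^{-3/2}. \tag{6}
$$

Let $\mathbf 1_j$ be the $j$th unit vector in $\mathbb R^{\mathcal J}$, and take $u=\tilde Pf_j$. Then $\|u\|\le1$ and $\|Au-f_j\|_2=O(\nu^{-10})$, so $|\ell_j((Au)^2)|\ge c-o(1)$. Since $\tau\gg\nu^{-3/2}$, the event (6) implies
$$
\|\tilde P^TB^{\mathbf 1_j}\tilde P\|\ge c\tau/2\qquad\text{for all }j\in\mathcal J. \tag{7}
$$

**The input bits.** Let $Y^w$ list the real and imaginary parts of the entries of $B^w$ in the pattern. This is a Gaussian vector of length $\nu^{1+o(1)}$. For $w=0$ or $w=\mathbf 1_j$, its coordinates have bounded means and variances. With probability $1-o(1)$ they all lie in $[-\log\nu,\log\nu]$.

Round each coordinate to a nearest number of the form
$$
(\log\nu)\sum_{t=1}^{\lceil10\log_2\nu\rceil}2^{-t}y_t,\qquad y_t\in\{\pm1\}.
$$
Collect all these signs into a string $y$. Pad it with constant signs to a length $N=\nu^{1+o(1)}$ that is a power of two and at least $\nu d$. Pad all matrices with zeros to size $N$.

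The rounded matrix is linear in $y$, and each sign affects at most one entry. It can thus be written as $(\log\nu)J_1D_yJ_2$, where $J_1,J_2$ are fixed matrices. Their entries have modulus at most 1, and they have $\nu^{o(1)}$ non-zero entries per row and column. For the above values of $w$, with probability $1-o(1)$,
$$
\|B^w-(\log\nu)J_1D_yJ_2\|\le\nu^{-9}. \tag{8}
$$

**The circuit.** Let $q=\nu^{o(1)}$ be a power of two that is at least twice the row and column sparsities of $J_1$, $J_2$ and $\tilde A$. By König's edge-coloring theorem, each of these matrices is a sum of $q$ products of a permutation and a diagonal contraction. A uniform superposition over the terms, together with one rotated ancilla, encodes the matrix divided by $q$. This uses $O(\log q)$ ancillas and gates.

Shifting a polynomial approximation of the sign function [GSLW19, Lemma 25] gives a real polynomial $\psi$ of degree $O(q\log\nu)$ with the following properties. It satisfies $|\psi|\le1/2$ on $[-1,1]$, is within $\nu^{-10}$ of $0$ on $[-0.4/q,0.4/q]$, and is within $\nu^{-10}$ of $1/2$ on $[0.9/q,1]$.

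By [GSLW19, Theorem 56], any real polynomial bounded by $1/2$ on $[-1,1]$ can be applied to an encoded Hermitian matrix. This takes two more ancillas and $O(\deg\psi)$ uses of the encoding and its inverse, possibly controlled. The number of other gates is linear in the degree times the number of ancillas. Multiplying encodings with separate ancillas, we obtain a circuit $U(y)$ that encodes
$$
M(y)=\psi(\tilde A^T/q)\,\frac{J_1}{q}\,D_y\,\frac{J_2}{q}\,\psi(\tilde A/q).
$$
It has $O(\log q)=o(\log\nu)$ ancillas and $\nu^{o(1)}$ gates. Also $\|M(y)\|\le1/16$. This proves properties 1 and 2.

The matrix $M(y)$ is within $O(\nu^{-10})$ of $\tilde P^TJ_1D_yJ_2\tilde P/(4q^2)$. Put
$$
\theta=\frac{c\tau}{32q^2\log\nu}\ge\nu^{-1/2-5\kappa}.
$$
By (6)–(8), with probability $1-o(1)$ we have $\|M(y)\|\le\theta$ when $w=0$, and $\|M(y)\|\ge2\theta$ when $w=\mathbf 1_j$.

**The query bound.** Suppose a $T$-query algorithm distinguishes these cases. We may assume $T\le c_1\nu$ for a small constant $c_1$, since otherwise we are done.

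Any real linear combination of at most $2T$ coordinates of $Y^w$ equals $\mathrm{Re}\,\ell^w(h)$, where $h$ is a complex linear combination of at most $2T$ products $b_ib_{i'}$. For small enough $c_1$, the section $h$ is supported on at most $c_0\nu$ cells. The variance of the linear combination is
$$
V=\|\bar\partial h\|_2^2+\sigma^2\|h\|_2^2.
$$
Its mean is $\sum_jw_j\,\tau\,\mathrm{Re}\,\ell_j(h)$. Lemma 6 gives
$$
\sum_j|\tau\,\mathrm{Re}\,\ell_j(h)|\le\tau\|h\|_1=O\big(\tau\sqrt\nu\,\sigma^{-\kappa}\sqrt V\big)=O\big(\nu^{-\kappa}\sqrt V\big).
$$
For large $\nu$ this is at most $\sqrt V$. Thus Lemma 13 of Appendix A applies with $\Lambda=1$. It gives $|\mathcal J|=O(T\log N)$, which proves property 3. ∎

### 2.4 From circuits to sparse matrices

We use a cyclic clock, as in [JW07]. Inserting the phase $i$ makes the smallest eigenvalue respond to first order in the norm of the encoded matrix.

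**Lemma 8.** *Let $U$ be a product of $L$ unitaries of dimension $D$, each supported on a fixed pattern with at most $k$ positions per row and column, where $k\ge1$. Suppose $U$ encodes a matrix of norm $\mu\le1/10$. Put $L'=8L+10$. There is a Hermitian matrix $H$ of dimension $L'D$, with $\|H\|\le1/2$ and a fixed $(k+1)$-sparse pattern, such that*
$$
\lambda_{\min}(H)=\mathcal F(\mu):=-\frac12\cos\left(\frac{\pi/2-4\arcsin\mu}{L'}\right).
$$
*Each entry of $H$ depends on at most one entry of the factors of $U$. Moreover, $\mathcal F'\le-1/L'^2$ on $[0,1/10]$.*

*Proof.* Let $\Pi$ project onto the subspace where the ancillas are zero. Put $R=I-2\Pi$ and $V=i(U^*RUR)^2$.

Apply Jordan's decomposition to $\Pi$ and $U^*\Pi U$. On a one-dimensional block, $V=i$. On a two-dimensional block where the two ranges have overlap $t$, the eigenphases of $V$ are $\pi/2\pm4\arcsin t$. The largest overlap is $\mu$. Hence all eigenphases lie in $(0,\pi)$, and the smallest is $\pi/2-4\arcsin\mu$.

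The unitary $V$ has $4L+5$ factors. Interleave identities to write $V=V_{L'}\cdots V_1$, and define
$$
S=\sum_{t\in\mathbb Z_{L'}}|t\rangle\langle t-1|\otimes V_t,\qquad H=-\frac{S+S^*}{4}.
$$
The eigenvalues of $S$ are all the $L'$th roots of the eigenvalues of $V$. This gives the formula for $\lambda_{\min}(H)$. Each row of $H$ involves two consecutive factors, one of which is the identity, so it has at most $k+1$ positions. The derivative bound follows from $\pi/2-4\arcsin\mu\ge1$ and $\sin x\ge2x/\pi$ on $[0,\pi/2]$. ∎

### 2.5 Total query complexity

*Proof of Theorem 1.* Take $\nu=\lfloor\varepsilon^{-2+\delta}\rfloor$. We choose $\varepsilon_\delta$ small enough for all the asymptotic estimates below. Let $f_0$ be the decision problem of Proposition 7.

**Many copies.** For a power of two $k$, take the direct sum of $k$ copies of $U$, with inputs $\mathbf y=(y^{(1)},\dots,y^{(k)})$. It has the same number of gates, one of which is $I\otimes D_{\mathbf y}$. The encoded matrix has norm $\max_a\|M(y^{(a)})\|$. Comparing this norm with $\theta$ and $2\theta$ computes $\mathrm{OR}_k\circ f_0$, which takes $\Omega(\sqrt k\,\nu/\log\nu)$ queries.

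**Sparsity.** Let $t$ be the largest power of two with $2t+1\le s$ and $t\le kN$. We use the encoding of Appendix B. The input is now a signed permutation matrix $Z$, with diagonal blocks of size $2t$, such that
$$
Z|Z|^T=D_{\mathbf y}\oplus I.
$$
Here $|Z|$ is the entrywise absolute value. Add one ancilla and replace the query gate by the two factors $Z$ and $|Z|^T$. The encoded matrix is unchanged. By Lemma 14, the number of entry queries to $Z$ needed is
$$
\Omega\big(\sqrt{tk}\,\nu/\log\nu\big). \tag{9}
$$
Lemma 8 turns this circuit into a matrix $H$ with a fixed $s$-sparse pattern. Each entry of $H$ depends on at most one entry of $Z$.

**Dimension.** The dimension of $H$ is $kn_0$, where $n_0=\nu^{1+o(1)}$ does not depend on $k$ or $t$. Since $n\ge\varepsilon^{-2}$, we have $n_0\le n-1$. Choose $k$ maximal with $kn_0\le n-1$, and pad $H$ with zeros to dimension $n$. Then $k\ge n\nu^{-1-o(1)}$ and
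$$
t\ge\min\{s/6,kN\}\ge s\nu^{-o(1)}.
$$
So (9) is at least
$$
\sqrt{ns}\,\nu^{1/2-o(1)}=\sqrt{ns}\,\varepsilon^{-1+\delta/2+o(1)}\ge\sqrt{ns}/\varepsilon^{1-\delta}.
$$

**Precision.** The smallest eigenvalue is at least $\mathcal F(\theta)$ in one case and at most $\mathcal F(2\theta)$ in the other. Both numbers lie in $[-\frac12,-\frac14]$, so padding has no effect on it. Since $5\kappa=\delta/4$,
$$
\mathcal F(\theta)-\mathcal F(2\theta)\ge\theta/L'^2\ge\nu^{-1/2-\delta/4-o(1)}=\varepsilon^{1-\delta^2/4+o(1)}\ge8\varepsilon.
$$
Choose an $O(\log n)$-bit number $E$ between them, at distance at least $3\varepsilon$ from both.

Finally, round every entry in the pattern to a *non-zero* $O(\log n)$-bit value within $\varepsilon/s$, keeping the matrix Hermitian. This changes $H$ by at most $\varepsilon$ in norm and makes its non-zero positions independent of the input. The resulting family has all the stated properties. ∎

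### 2.6 Consequences for SDP-solvers and Gibbs samplers

**Corollary 9.** *In the parameter range of Theorem 1, approximating the optimum of an $s$-sparse SDP to error $\varepsilon$ takes at least $\sqrt{ns}\,(Rr/\varepsilon)^{1-\delta}$ queries, even when $m=R=r=1$.*

*Proof.* Take $C=-H$ in (1). The optimum is $-\lambda_{\min}(H)\in(0,1]$, and this is also the optimal value of the single dual variable. ∎

By (2), this is nearly tight for SDPs of the form (1).

**Corollary 10.** *For every $\delta\in(0,1)$ there is a $C_\delta$ such that the following holds for $3\le s\le n$ and $C_\delta\log n\le K\le\sqrt n$. Let $\rho=e^{-KH}/\mathrm{Tr}(e^{-KH})$, where $H$ is $s$-sparse and Hermitian with $\|H\|\le1$. Estimating $\rho_{nn}$ to error $1/3$, or preparing $\rho$ within trace distance $1/10$, takes $\Omega(\sqrt{ns}\,(K/\log n)^{1-\delta})$ queries in the worst case.*

*Proof.* Apply Theorem 1 with $\varepsilon=\ln(10n)/(2K)$, and replace the last diagonal entry by $E$. In the first case of the theorem,
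$$
\rho_{nn}\ge\frac1{1+ne^{-2K\varepsilon}}=\frac{10}{11}.
$$
In the second case, $\rho_{nn}\le1/(1+e^{2K\varepsilon})\le1/11$. The estimate, or one measurement of the prepared state, distinguishes the cases. ∎

## 3 Simpler approaches are restrictive

This section explains two features of the proof: its use of the polynomial method, and its use of an expanding geometry.

### 3.1 Non-negative adversary weights

The following is a form of the certificate barrier [ŠS06].

**Proposition 11.** *Consider a finite family of Hermitian matrices of norm at most 1, with a common $s$-sparse pattern, satisfying the eigenvalue promise of Theorem 1. Its adversary bound with non-negative weights is at most $s\sqrt{n/\varepsilon}$.*

*Proof.* Assign to each input $H$ non-negative weights $p_H$ on the pattern, with total at most 1. By [ŠS06], the adversary bound is at most the maximum of
$$
\Big(\sum_{a:H_a\ne H'_a}\sqrt{p_H(a)p_{H'}(a)}\Big)^{-1}
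$$
over pairs with different answers. If $\lambda_{\min}(H)\ge E+2\varepsilon$, use the constant weight $1/(ns)$. If $\lambda_{\min}(H')\le E-2\varepsilon$, take a unit ground vector $v$ and use $p_{H'}(i,j)=|v_i||v_j|/s$.

We have $v^*(H-H')v\ge4\varepsilon$, and entries differ by at most 2. So the differing positions have $p_{H'}$-weight at least $2\varepsilon/s$. The sum above is therefore at least $\sqrt{2\varepsilon/(ns^2)}$. ∎

### 3.2 Low-dimensional lattices

**Proposition 12.** *Suppose $\|H\|\le1$ and $H$ is supported on the diagonal and the edges of a known $d$-dimensional cubic grid with $n$ vertices. For fixed $d$ and $\varepsilon\le1$, we can estimate $\lambda_{\min}(H)$ to error $\varepsilon$ with $O(\sqrt n\,\varepsilon^{-d/4})$ queries.*

*Proof.* We use the standard IMS localization argument. Put $\ell=\lceil\pi/\sqrt\varepsilon\rceil$. If $\ell$ exceeds the side length, read the whole matrix. Otherwise let $\chi$ be the $\ell_2$-normalized function $\prod_a\sin(\pi x_a/\ell)$ on $\{0,\dots,\ell\}^d$, extended by zero.

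For a unit ground vector $v$, set $v_z(x)=\chi(x-z)v(x)$ for $z\in\mathbb Z^d$. Then $\sum_z\|v_z\|^2=1$. The off-diagonal part $H_{\rm off}$ has norm at most 2, so
$$
\sum_zv_z^*Hv_z=v^*Hv-(1-\cos(\pi/\ell))\,v^*H_{\rm off}v\le\lambda_{\min}(H)+\varepsilon.
$$
Hence some box of side $2\ell$ with a corner in $\ell\mathbb Z^d$ has a principal submatrix whose smallest eigenvalue is within $\varepsilon$ of $\lambda_{\min}(H)$. No principal submatrix has a smaller eigenvalue than $H$. There are $O(n/\ell^d)$ boxes, each readable with $O(\ell^d)$ queries, and minimum-finding [DH96] gives the claim. ∎

Thus Theorem 1 cannot hold for nearest-neighbor matrices on grids of dimension at most three.

## 4 Conclusion

We have shown that the eigenvalue routine of [vAGGdW20], with improved Hamiltonian simulation, is nearly optimal for $s\ge3$ and sufficiently small $\varepsilon\ge n^{-1/2}$. Several questions remain.

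- **Dense matrices at higher precision.** For large $s$ and $\varepsilon<n^{-1/2}$, our bound stays at $\sqrt s\,n^{1-o(1)}$. Does estimating the smallest eigenvalue of a dense matrix to error $1/n$ take $n^{2-o(1)}$ queries?
- **Removing $\delta$.** Our construction needs $\alpha>1$, and this costs a factor $\varepsilon^{\delta}$. We do not know whether the loss can be reduced to logarithms.
- **Restricted matrices.** Our matrices have complex entries and rely on cancellation. The complexity for matrices with non-positive off-diagonal entries may be smaller.

## A The polynomial method with a Gaussian mask

The notation in each appendix is local to it.

**Lemma 13.** *For $w\in\mathbb R^k$, let $Y^w$ be a real Gaussian vector with covariance $\Sigma$ and mean $\sum_jw_j\mu_j$. Let $y\in\{\pm1\}^N$, where each bit is a fixed measurable function of one coordinate of $Y^w$. Let $T\ge1$ and $\Lambda>0$, and suppose*
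$$
\sum_j|\langle a,\mu_j\rangle|\le\Lambda\sqrt{a^T\Sigma a}\qquad\text{for all real }a\text{ with at most }2T\text{ non-zero entries}. \tag{10}
$$
*Let $\Phi(w)$ be the acceptance probability of a $T$-query quantum algorithm on $y$, averaged over $Y^w$. On $\{0,1\}^k$, the function $\Phi$ is within $1/20$ of a polynomial of degree*
$$
O\big(1+\Lambda^2+\Lambda\sqrt{T\log(N+1)}\big).
$$
*If $\Phi(0)\le0.4$ and $\Phi(\mathbf 1_j)\ge0.6$ for all $j$, then this expression is $\Omega(\sqrt k)$.*

*Proof.* **Extension to complex shifts.** By [BBC+01], the acceptance probability on $y$ is $\sum_{|S|\le2T}c_S\prod_{i\in S}y_i$. It lies in $[0,1]$ on the whole cube, so $|c_S|\le1$. There are at most $(N+1)^{2T}$ terms.

One monomial depends on a set $I$ of at most $2T$ coordinates of $Y^w$. By (10), every $(\mu_j)_I$ lies in the range of the principal submatrix $\Sigma_I$. Thus $Y^w_I$ is distributed as $\Sigma_I^{1/2}(G+Bw)$, where $G$ is standard Gaussian and
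$$
Bw=(\Sigma_I^+)^{1/2}\sum_jw_j(\mu_j)_I.
$$
For real $v$, applying (10) to $a=\Sigma_I^+\sum_jv_j(\mu_j)_I$ gives $\|Bv\|_2\le\Lambda\|v\|_\infty$.

The expectation of the monomial therefore has the form
$$
(2\pi)^{-|I|/2}\int\varphi(x)\exp\Big(-\tfrac12\sum_l(x-Bw)_l^2\Big)dx,\qquad|\varphi|\le1.
$$
This is an entire function of $w$. At $w=u+iv$ its modulus is at most $e^{\|Bv\|_2^2/2}$. Summing over the monomials, $\Phi$ is entire and
$$
|\Phi(u+iv)|\le\exp\big(2T\ln(N+1)+\Lambda^2\|v\|_\infty^2/2\big). \tag{11}
$$

**Using boundedness on real shifts.** Fix real $u,v$ with $\|v\|_\infty\le5$, and put $h=\max\{1,\sqrt{T\ln(N+1)}/\Lambda\}$. By (11), the function $\zeta\mapsto\Phi(u+\zeta v)$ is bounded on the strip $0\le\mathrm{Im}\,\zeta\le h$. On the real axis it is a probability. Hadamard's three-lines theorem, evaluated at $\zeta=i$, gives
$$
\ln|\Phi(u+iv)|\le\frac{2T\ln(N+1)+13\Lambda^2h^2}{h}\le\Delta:=15\Lambda\sqrt{T\ln(N+1)}+13\Lambda^2. \tag{12}
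$$

**Truncation.** Let $\tilde\Phi$ be the multilinear polynomial that agrees with $\Phi$ on $\{0,1\}^k$. For complex $z$ with $|z|\le2$, let $m_z$ be the measure on the circle $|\zeta|=5$ with density
$$
1+2\,\mathrm{Re}\frac{z}{\zeta-1}
$$
relative to the uniform probability measure. This density is non-negative. Expanding $1/(\zeta-1)=\sum_{l\ge1}\zeta^{-l}$ shows that $m_z$ has mass 1 and that $\int\zeta^l\,dm_z=z$ for every $l\ge1$. Hence every entire function $f$ satisfies
$$
\int f\,dm_z=(1-z)f(0)+zf(1).
$$
Applying this in each variable gives $\tilde\Phi(z)=\int\Phi\,dm_{z_1}\cdots dm_{z_k}$. By (12), $|\tilde\Phi|\le e^\Delta$ on the polydisc of radius 2.

For $w\in\{0,1\}^k$, apply Cauchy's estimate to $t\mapsto\tilde\Phi(tw)$. It shows that the homogeneous part of degree $l$ has modulus at most $e^\Delta2^{-l}$ at $w$. Truncating at degree $O(1+\Delta)$ therefore changes $\tilde\Phi$ by at most $1/20$ on the cube.

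Under the final hypothesis, the truncated polynomial is bounded on the cube, is at most $0.45$ at $0$, and is at least $0.55$ at every point of weight one. Such a polynomial has degree $\Omega(\sqrt k)$ [NS94]. ∎

## B Hiding a diagonal matrix in a permutation

Let $f$ be a partial Boolean function on $\{\pm1\}^N$, and let $t$ divide $N$. Partition $[N]$ into groups of size $t$. This partitions $[N]\times\{0,1\}$ into groups of size $2t$. For a permutation matrix $\Pi$ that preserves these groups, put
$$
Z=(D_y\oplus I)\Pi,\qquad f^\#(Z)=f(y).
$$
This is well defined, because $Z|Z|^T=D_y\oplus I$.

**Lemma 14.** *With entry queries to $Z$, we have $Q(f^\#)=\Omega(\sqrt t\,Q(f))$.*

*Proof.* We use the dual form of the adversary bound [LMRSS11]. It is the least $T$ for which there are vectors $u_{Z,a}$, one for each input $Z$ and position $a$, satisfying
$$
\sum_a\|u_{Z,a}\|^2\le T,\qquad\sum_{a:Z_a\ne Z'_a}\langle u_{Z,a},u_{Z',a}\rangle=1\quad\text{whenever }f^\#(Z)\ne f^\#(Z').
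$$
From such a solution we construct one for $f$ of cost at most $2T/\sqrt t$.

Let $\omega=(\pi,\xi)$ consist of independent uniformly random group-preserving permutations, $\pi$ of $[N]\times\{0,1\}$ and $\xi$ of $[N]$. Match row $(i,0)$ with row $(\xi(i),1)$. Given $y$, obtain $\pi_y$ from $\pi$ by exchanging the images of these two rows whenever $y_i=-1$. Let $Z_y^\omega$ be the encoding of $y$ whose non-zero entry in each row $\rho$ is in column $\pi_y(\rho)$. For fixed $y$, the permutation $\pi_y$ is uniform and independent of $\xi$.

Let $S_i^\omega$ be the four positions in the two rows matched for $i$ and in their two image columns under $\pi$. These sets are disjoint and do not depend on $y$. The matrices $Z_y^\omega$ and $Z_{y'}^\omega$ differ exactly on the sets $S_i^\omega$ with $y_i\ne y'_i$. At every such position, exactly one of the two matrices is non-zero.

Set $c(Z,a)=t^{-1/4}$ if $Z_a\ne0$, and $c(Z,a)=t^{1/4}$ otherwise. Define
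$$
u'_{y,i}=\bigoplus_\omega\sqrt{\Pr[\omega]}\ \bigoplus_{a\in S_i^\omega}c(Z_y^\omega,a)\,u_{Z_y^\omega,a}.
$$
At each differing position the two scale factors cancel. So $\sum_{i:y_i\ne y'_i}\langle u'_{y,i},u'_{y',i}\rangle=1$ whenever $f(y)\ne f(y')$.

It remains to bound $\sum_i\|u'_{y,i}\|^2$. Non-zero positions contribute at most $T/\sqrt t$. For the zero positions, condition on $\pi_y$, which determines $Z_y^\omega$. A zero position $(\rho,\pi_y(\rho'))$ lies in some $S_i^\omega$ only if $\rho$ and $\rho'$ are matched. This has probability at most $1/t$. Zero positions therefore contribute at most $\sqrt t\cdot T/t$, and the total is at most $2T/\sqrt t$. ∎

## C A uniform spectral gap

*Proof of Lemma 4.* Let $\Box=\bar\partial^*\bar\partial$ on $\mathcal L$, and let $\Box'$ be the corresponding operator on $\mathcal K\otimes\mathcal L^{-1}$. On $X$, the non-zero eigenvalues of $\Box$ are those of $\bar\partial\bar\partial^*$ on $\mathcal L$-valued $(0,1)$-forms. The conjugate-linear Hodge star identifies the latter operator with $\Box'$. The bundle $\mathcal K\otimes\mathcal L^{-1}$ has weight $\beta=2-\alpha\in[0,1)$.

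We first show that $\Box'$ is bounded below by a positive constant on $\mathbb D$. This is part of the known spectrum of the hyperbolic Landau Hamiltonian [Com87], and we include a direct proof.

Work in the upper half-plane, with a holomorphic frame of squared norm $y^\beta$. For a smooth compactly supported section $f$, up to fixed positive factors,
$$
\|f\|_2^2=\int|f|^2y^{\beta-2}\,dx\,dy,\qquad\|\bar\partial f\|_2^2=\int|(\partial_x+i\partial_y)f|^2y^\beta\,dx\,dy.
$$
Take the Fourier transform in $x$, with frequency $\xi$. Substitute $y=e^t$ and $\hat f=y^av(t)$, where $a=(1-\beta)/2>0$, and put $m(t)=\xi e^t$. For each $\xi$, the two integrals become $\|v\|^2$ and $\|v'+(a+m)v\|^2$, with norms in $L^2(dt)$. Since $m'=m$, integration by parts gives
$$
\|v'+(a+m)v\|^2=a^2\|v\|^2+\|v'+\beta mv\|^2+(1-\beta^2)\|mv\|^2\ge a^2\|v\|^2.
$$
Compactly supported smooth sections form a core for $\Box'$, because $\mathbb D$ is complete. Hence $\Box'\succeq\lambda_0I$ on $\mathbb D$ for some $\lambda_0>0$. Decrease $\lambda_0$ so that it is also below the first non-zero eigenvalue of $\Box'$ on the fixed compact surface $X_0$.

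Choose a real even Schwartz function $\chi$ with compactly supported Fourier transform, such that $\chi(0)=1$, $|\chi|\le1$, and $|\chi(t)|\le1/4$ for $t^2\ge\lambda_0$. A rescaled Fourier transform of a smooth, even, compactly supported probability density has these properties.

By finite propagation speed [CGT82], the operators $\chi(\sqrt\Box)$ and $\chi(\sqrt{\Box'})$ on $\mathbb D$ are local and have smooth kernels. They descend to the same functions of $\Box$ and $\Box'$ on $X$.

The operator $\chi(\sqrt{\Box'})$ has norm at most $1/4$ on $\mathbb D$. By Lemma 3, its norm on new sections is at most $1/3$ for large $\nu$. On old sections, every non-zero eigenvalue of $\Box'$ is at least $\lambda_0$. Thus every non-zero eigenvalue $t^2$ of $\Box'$ on $X$, and hence of $\Box$, satisfies $|\chi(t)|\le1/3$.

The kernel of $\Box$ is the range of $P$. So $A=\chi(\sqrt\Box)$ satisfies $\|A\|\le1$, $AP=P$ and $\|A-P\|\le1/3$. ∎
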